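# Dimension-Free Compositional Generalization on Random Orthotopic Splits

Claude

*Autonomous unpublished manuscript*

## Abstract

In an orthotopic split, a model trains on combinations with at most $c$ hard attribute values and is tested on the rest. Guarantees for such splits usually assume that attributes compose in a special way, for example additively. We show that no such assumption is needed when the $n\ge2$ easy values of each attribute are chosen at random. For every known finite family $\Theta$ of generative models that contains the true one, some learner predicts the images of unseen combinations with expected Kullback–Leibler error at most $\ln|\Theta|/n^{c+1}$. The bound holds for any number of attributes, and even when every value of the test combination is hard. It equals the standard guarantee for $n^{c+1}-1$ independent test-distribution examples, and its rate is optimal up to a factor $O(\sqrt{c+1})$. The proof rests on a new inequality for symmetric submodular functions on a grid. The learner need not be efficient, so we also give explicit signed training weights. They estimate any fixed full-grid average at least as accurately as $n^{c+1}-1$ independent examples do. With these weights and enough training images, clipped noisy gradient descent on any architecture approximately reproduces training on all combinations, once $c$ is logarithmic in the number of steps and the inverse noise level.

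## 1 Introduction

How much do seen combinations reveal about unseen ones? The orthotopic framework (Camposampiero et al., 2025) makes the question precise. The values of each of $M$ attributes are divided into easy and hard ones, and training is restricted to combinations with at most $c$ hard values. Its authors propose that $c$ indexes a ladder of difficulty, and they support this experimentally.

The LATTICE paper (Anonymous, 2026) trains encoders to complete parallelograms on the $c=1$ split. Its analysis leaves one term uncontrolled, the *imagination gap* between the representation of an unseen combination and its reconstruction from seen ones. Its Proposition 18 shows that, on a fixed split, this gap can be large even for a class of two encoders. The paper concludes that a structural assumption is needed. Much of the theory of compositional generalization takes the same route (Section 4).

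That counterexample is built with knowledge of the split. We ask what happens when the problem is fixed first and the easy values are drawn afterwards. The distribution shift remains severe. With $q>n$ values per attribute, the training set covers at most a fraction $\binom Mc(n/q)^{M-c}$ of the grid. A test combination can differ from every training combination in at least $M-c$ attributes.

Nevertheless, capacity alone controls the best achievable error, and each rung of the ladder multiplies the effective sample size by $n$. Our contributions, all for random splits with $n\ge2$, are as follows:

- We prove an information inequality for the split whose constant does not depend on $M$ (Theorem 1).
- We deduce that every known finite family containing the true generative model can be learned across the split with error $\ln|\Theta|/n^{c+1}$ (Theorem 2). Two easy values per attribute and $c+1\ge\log_2(\ln|\Theta|/\varepsilon)$ therefore give error $\varepsilon$, however the attributes interact. The rate is nearly optimal, and one easy value is not enough (Proposition 3).
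- We bound the probability of a nonzero imagination gap for linear heads on frozen features that complete every training parallelogram (Corollary 4).
- Without any generative model, we show that signed weights make clipped noisy gradient descent on the split imitate training on the full grid (Theorems 5 and 6).

## 2 Problem Setup

### 2.1 Random Orthotopic Splits

Fix integers $n\ge2$ and $0\le c<M$. Attribute $m$ takes values in a finite set $Y_m$ with $|Y_m|>n$, and $Y:=Y_1\times\dots\times Y_M$ is the set of *configurations*. In a **random split**, the easy sets $E_m\subset Y_m$ are independent uniformly random subsets of size $n$. Write
$$T(y):=\{m:y_m\notin E_m\},\qquad S:=\{y:|T(y)|\le c\},\qquad U:=Y\setminus S .$$
The test set $U$ is the union of the strata $U_T:=\{y:T(y)=T\}$ with $|T|>c$. Their sizes do not depend on the split. Hence a bound in expectation for every stratum also holds for a uniform element of $U$.

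### 2.2 Models and Imagination

**Models.** Let $X$ be a finite set of images. A *model* $\theta$ assigns a distribution $P_\theta(\cdot\mid y)$ on $X$ to each configuration. A finite family $\Theta$ and a true model $\theta\in\Theta$ are fixed before the split is drawn. The learner knows $\Theta$ and the split. It receives one independent image $x_z\sim P_\theta(\cdot\mid z)$ for each $z\in S$, and outputs a distribution $\hat P(\cdot\mid y)$ for each $y\in U$.

The **capacity** $K$ of $\Theta$ is the natural logarithm of the largest number of distinct restrictions of its models to a subgrid with $n+1$ values per attribute. Always $K\le\ln|\Theta|$. For binary functions on $Y$ of VC dimension $d$, the Sauer–Shelah lemma gives $K\le dM\ln(n+2)$.

**Imagination.** We use the definitions of Anonymous (2026). A *cell* consists of four configurations obtained by giving two attributes two values each and fixing the others. An encoder $\varphi$ has *zero square defect* on the cell if the sums of $\varphi$ over its two diagonals agree. The *imagined representation* of $y$ is
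$$\Lambda\varphi(y):=\mathbb E_o\Big[\varphi(o)+\sum_{m\in T(y)}\big(\varphi(o[m\to y_m])-\varphi(o)\big)\Big].$$
Here $o$ is $y$ with its hard values replaced by uniform easy ones, and $o[m\to y_m]$ restores coordinate $m$.

## 3 Theoretical Analysis

The split behaves like a sample of size $n^{c+1}-1$ in two senses:

1. **For inference within a model family,** it gives the same capacity bound as a sample of that size (Theorems 1 and 2).
2. **For estimating averages, and hence gradients,** it gives at most the variance of a sample of that size (Theorems 5 and 6).

**Notation.** A *polymatroid* on a finite set $G$ is a monotone submodular function $h:2^G\to\mathbb R$ with $h(\emptyset)=0$. Joint entropy and linear rank are examples. We write $h(B\mid A):=h(A\cup B)-h(A)$.

### 3.1 An Information Inequality for the Split

Consider a test configuration whose values are all hard. In each attribute, call its value $0$ and call the easy values $1,\dots,n$. Because the split is random, these $n+1$ values are exchangeable. Our main result uses only this symmetry.

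**Theorem 1** (*Dimension-free information inequality*). Let $n\ge2$ and $G:=\{0,\dots,n\}^M$. Let $h$ be a polymatroid on $G$ that is invariant under permuting the $n+1$ symbols in any one coordinate. Let $\mathbf 0:=(0,\dots,0)$, and let $Z_c$ be the set of points with at most $c$ zero coordinates. Then
$$h(\{\mathbf 0\}\mid Z_c)\;\le\;\frac{h(G)}{n^{c+1}} .$$

When $M=c+1$, the set $Z_c$ contains every point except $\mathbf 0$, and a leave-one-out argument suffices. The difficulty is large $M$, where $Z_c$ is an exponentially small part of $G$ and lies far from $\mathbf 0$.

The proof (Appendix B.1) compares two orders in which the grid can be revealed. One starts at the all-easy points and adds hard values. The other starts at $\mathbf 0$ and moves outward. Information that appears at stage $s$ of the first order and stage $t$ of the second receives weight $n^{s-t}$. We transform one order into the other an attribute at a time, and show that the total weight never increases.

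### 3.2 Generalization to Unseen Combinations

**Theorem 2** (*Capacity controls transfer across a random split*). For every finite family $\Theta$ of capacity $K$ there is a learner such that, for every true model $\theta\in\Theta$ and every $T$ with $|T|>c$,
$$\mathbb E\;\mathrm{KL}\big(P_\theta(\cdot\mid y)\,\big\|\,\hat P(\cdot\mid y)\big)\;\le\;\frac{K}{n^{c+1}} .$$
The expectation is over the random split, the training images and a uniform $y\in U_T$.

Suppose also that, under the true model, each image arises from at most one configuration. Let $x$ be a fresh image of a uniform $y\in U$, and draw $\hat y\in U$ with probability proportional to $\hat P(x\mid\hat y)$. Then the exact-match error satisfies $\mathbb P[\hat y\ne y]\le K/n^{c+1}$.

For comparison, the standard bound from $N$ independent examples of the test distribution is $\ln|\Theta|/(N+1)$ (Yang & Barron, 1999). As an illustration, take ten easy values, $c=11$, and a family of generators described by $10^9$ bits. The error is then below $10^{-3}$ for any number of attributes.

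**Proposition 3** (*Near optimality*). For all $n\ge2$, $c\ge0$ and integers $1\le D\le n^{c+1}$, there are a grid and a family of $2^D$ deterministic binary models with the following property. For every learner, some true model gives expected KL error at least
$$\frac{1}{18\sqrt{c+1}}\cdot\frac{\ln|\Theta|}{n^{c+1}}$$
on the all-hard stratum. If instead $n=1$, then for every $c$ there is a family of two models for which this error is at least $1/3$.

Theorem 2 does not say that every model fitting the training data generalizes. Consider the zero function together with the functions $\prod_{m\le c+1}\mathbf 1[y_m\notin E'_m]$, for all choices of $n$-element sets $E'_m$. Whatever the split, one member agrees with zero on $S$ and differs from it on every all-hard configuration. This is the mechanism behind Proposition 18 of Anonymous (2026). Our learner avoids it by averaging over models. Linear families avoid it without averaging, which gives the following guarantee for LATTICE.

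**Corollary 4** (*Vanishing imagination gap*). Let $c\ge1$, and let $\psi:Y\to\mathbb R^D$ be any feature map fixed before the random split. With probability at least $1-(D+Mn+1)/n^{c+1}$ over the split and a uniform $y\in U$, the following holds. Every encoder $\varphi=W\psi$ with zero square defect on all cells in $S$ satisfies $\varphi(y)=\Lambda\varphi(y)$.

The matrix $W$ may depend on the split in any way. Proofs are in Appendices B.2 and B.3.

### 3.3 Training Without a Generative Model

We now let the image distribution $P(\cdot\mid y)$ be arbitrary and unknown, but still fixed before the split. Let $\mu_m$ and $\eta_m$ be uniform on $Y_m$ and $E_m$, and put $\mu:=\bigotimes_m\mu_m$. Ordinary importance weighting cannot reach $\mu$, since $U$ has no training mass. Signed weights can. Define
$$w_r:=\mathbb P\big[\mathrm{Bin}(c+1,\,1-1/n)>r\big],\qquad
\omega:=\sum_{|R|\le c}\frac{w_{|R|}}{w_0}\;\bigotimes_{m\in R}(\mu_m-\eta_m)\otimes\bigotimes_{m\notin R}\eta_m , \tag{1}$$
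where $R$ ranges over sets of attributes. The signed measure $\omega$ is supported on $S$ and has total mass one. Its absolute mass satisfies $\|\omega\|_1\le\sum_{r\le c}2^r\binom Mr\le(2M+1)^c$. We write $\omega g:=\sum_y\omega(y)g(y)$.

**Theorem 5** (*Signed weights*). For every $g:Y\to\mathbb R^P$ fixed before the random split,
$$\mathbb E[\omega g]=\mu g,\qquad \mathbb E\|\omega g-\mu g\|^2\le\frac{\mathbb E_\mu\|g-\mu g\|^2}{n^{c+1}-1}.$$

A *noisy training procedure* runs for $L$ steps. At each step it uses its previous answers and its own random seed to choose a vector-valued function $g(x,y)$ with $\|g\|\le1$. It then receives an average of $g$ plus independent $\mathcal N(0,\sigma^2I)$ noise. Gradient descent with clipped per-example gradients and Gaussian noise is an example, for any architecture and any per-example loss. We compare two runs of the same procedure.

- In the **full run**, the average is the exact expectation over $y\sim\mu$ and $x\sim P(\cdot\mid y)$.
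- In the **split run**, $N$ independent training examples are drawn once, with $z_i\sim|\omega|/\|\omega\|_1$ and $x_i\sim P(\cdot\mid z_i)$. The average is $\frac{\|\omega\|_1}{N}\sum_i\operatorname{sign}(\omega(z_i))\,g(x_i,z_i)$.

**Theorem 6** (*The split run imitates the full run*). The joint laws of the random split, the seed and all answers under the two runs are at total variation distance at most
$$\frac{\sqrt L}{2\sigma}\left(\frac1{n^{c+1}-1}+\frac{(2M+1)^{2c}}{N}\right)^{1/2}.$$

The distance is at most $\delta$ when $n^{c+1}\ge1+L/(\sigma\delta)^2$ and $N\ge(2M+1)^{2c}n^{c+1}$. Any outcome of the full run, such as high accuracy on $U$ or a small imagination gap, then has the same probability in the split run up to $\delta$. The split run sees no image from $U$.

**Proposition 7** (*Large signed weights are necessary*). Let $|Y_m|=2n$ for all $m$. Suppose split-dependent weights $\omega'$ supported on $S$ satisfy the mean-square bound of Theorem 5 for every $g$. Then $\mathbb E\|\omega'\|_1\ge\frac12\big(M/(2c)\big)^k$ for every integer $k\ge1$ with $4(8n)^k\le n^{c+1}-1$.

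For $c\ge6$ one may take $k=\lfloor(c-2)/4\rfloor$. Taking $k=1$ shows that no probability distribution on $S$ achieves the bound when $M>4c$ and $n^c>32$. Proofs are in Appendices B.4 and B.5.

## 4 Related Work

**Guarantees from structure.** Earlier guarantees rely on additive decoders (Lachapelle et al., 2023), additive energies (Mahajan et al., 2025), a known composition function (Wiedemer et al., 2023), approximately low rank (Simchowitz et al., 2023), or ridge interactions with pre-additive noise (Šola et al., 2026). Anonymous (2026) uses approximate invariance of attribute-specific blocks. These results can handle a prescribed training support. Ours require a random split but place no restriction on how attributes interact.

**Learning on product spaces.** The closest sampling models are those of high-arity PAC learning. Coregliano & Malliaris (2024) observe a random subgrid, which corresponds to $c=0$. Chernikov & Towsner (2025), in a model due to Kobayashi, Kuriyama and Takeuchi, observe all slices through random points, which corresponds to $c=M-1$. They characterize learnability for fixed $M$, including for classes of infinite VC dimension. Theorem 2 treats every $c$, with an explicit rate that depends on $M$ only through the capacity.

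**Concentration and intersecting families.** Our coordinatewise argument with exponential weights is inspired by Talagrand's (1995) inequality for control by several points, which concerns the measure of sets. The lower bound uses Frankl's intersecting families, whose extremality on grids is due to Ahlswede & Khachatrian (1998) and Frankl & Tokushige (1999). Bounding Bayes risk by information is classical (Yang & Barron, 1999). The new step is Theorem 1, which replaces the chain rule over independent examples.

**Signed extrapolation.** Formula (1) averages the anchored ANOVA expansion (Kuo et al., 2010) over test points and truncates it at a binomial order. The first-order truncation of that expansion underlies $\Lambda$. Binomial truncation is Euler summation, which Efron & Thisted (1976) and Orlitsky et al. (2016) used to predict unseen species. The analysis uses classical Meixner orthogonality, and the procedures in Theorem 6 are noisy versions of statistical query algorithms (Kearns, 1998).

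## 5 Conclusions

On a random orthotopic split with at least two easy values, compositional generalization does not require a compositional model family. A correctly specified family with capacity well below $n^{c+1}$ is enough, however many attributes there are. Fitting the training data does not by itself achieve this rate. It is achieved by averaging over models, and signed reweighting gives noisy gradient methods the same effective sample size. Structural assumptions remain important when the split is adversarial or $n^{c+1}$ is small.

## A Limitations

All guarantees average over the split. They do not certify the fixed splits of existing benchmarks, and at $c=1$ the effective sample size is only about $n^2$.

Theorem 2 assumes a known family that contains the true generative model. Its learner may read exponentially many training images. We do not prove the analogous statement when only a family of classifiers is given and the images are arbitrary. Theorem 6 does allow arbitrary images, but it needs gradient noise, and its sample bound contains the factor $(2M+1)^{2c}$.

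A factor of order $\sqrt{c+1}$ separates Theorem 2 from Proposition 3. We report no experiments.

## B Theoretical Results and Proofs

### B.1 Proof of the Information Inequality

**Preliminaries.** Put $I(A;B\mid C):=h(A\mid C)-h(A\mid B\cup C)$. This quantity is symmetric in $A$ and $B$. Since $h$ is a polymatroid, it is nonnegative and nondecreasing in each of $A$ and $B$. For $B\subseteq B'$ the definition gives the chain rule
$$I(A;B'\mid C)-I(A;B\mid C)=I(A;B'\mid B\cup C).$$
For $A\subseteq A'$ and $B\subseteq B'$ we have
$$I(A';B'\mid A\cup B)=h(A'\cup B)+h(A\cup B')-h(A'\cup B')-h(A\cup B). \tag{2}$$
Call (2) the *mass* of the pair of steps $A\subseteq A'$ and $B\subseteq B'$. It is a mixed difference. Hence inserting an intermediate set into either step splits the mass into the sum of the two resulting masses.

For $\alpha,\beta:G\to\mathbb Z$ define
$$J(\alpha,\beta):=\sum_{s,t\in\mathbb Z}n^{s-t}\,I\big(\{\alpha\le s\};\{\beta\le t\}\,\big|\,\{\alpha<s\}\cup\{\beta<t\}\big).$$
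Only finitely many terms are nonzero. Let $\Omega:=\{0,\dots,n\}$ and $E:=\{1,\dots,n\}$.

**Lemma 8** (*Changing one attribute*). Let $\alpha',\beta':G\to\mathbb Z$ be independent of coordinate $m$. Put $\alpha(z):=\alpha'(z)+\mathbf 1[z_m\notin E]$. For $V\subseteq\Omega$, put $\beta_V(z):=\beta'(z)+\mathbf 1[z_m\notin V]$. Then
$$J(\alpha,\beta_{\{0\}})\le J(\alpha,\beta_E).$$

*Proof.* Let $A_s:=\{\alpha'\le s\}$, $B_t:=\{\beta'\le t\}$ and $C_{st}:=A_{s-1}\cup B_{t-1}$. These sets are invariant under permuting the symbols in coordinate $m$. Define
$$A_s^V:=A_{s-1}\cup\{z\in A_s:z_m\in V\},\qquad B_t^V:=B_{t-1}\cup\{z\in B_t:z_m\in V\}.$$
Then $\{\alpha\le s\}=A_s^E$ and $\{\beta_V\le t\}=B_t^V$. Also $A_s^\Omega=A_s$ and $B_t^\Omega=B_t$. Put
$$\kappa(V,V'):=\sum_{s,t}n^{s-t}\,I(A_s^V;B_t^{V'}\mid C_{st}).$$

**Step 1: expressing $J$ through $\kappa$.** Refine the sublevel chain of $\alpha$ to
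$$\cdots\subseteq A_{s-1}\subseteq A_s^E\subseteq A_s\subseteq\cdots .$$
The two displayed steps add points with $\alpha=s$ and $\alpha=s+1$, respectively. Likewise, the steps $B_{t-1}\subseteq B_t^V\subseteq B_t$ add points with $\beta_V=t$ and $\beta_V=t+1$.

Masses add under refinement, so $J$ can be computed from these finer chains. For each $(s,t)$ there are four pairs of steps: first–first, first–second, second–first and second–second. Their weights are $n^{s-t}$ times $1$, $1/n$, $n$ and $1$. Therefore
$$\begin{aligned}J(\alpha,\beta_V)={}&\kappa(E,V)+\tfrac1n\big[\kappa(E,\Omega)-\kappa(E,V)\big]+n\big[\kappa(\Omega,V)-\kappa(E,V)\big]\\&+\big[\kappa(\Omega,\Omega)-\kappa(E,\Omega)-\kappa(\Omega,V)+\kappa(E,V)\big].\end{aligned}$$
Up to terms that do not depend on $V$, this equals
$$(n-1)\Big[\kappa(\Omega,V)-\tfrac{n-1}{n}\,\kappa(E,V)\Big].$$
By the symmetry of $h$, the value $\kappa(\Omega,V)$ depends only on $|V|$. Call it $b(|V|)$. It remains to prove
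$$\tfrac{n-1}{n}\big[\kappa(E,E)-\kappa(E,\{0\})\big]\le b(n)-b(1). \tag{3}$$

**Step 2: bounding the left side.** Monotonicity and the chain rule give
$$\begin{aligned}\kappa(E,E)-\kappa(E,\{0\})&\le\kappa(E,\Omega)-\kappa(E,\{0\})\\&=\sum_{s,t}n^{s-t}\,I\big(A_s^E;B_t\mid C_{st}\cup B_t^{\{0\}}\big)\\&\le\sum_{s,t}n^{s-t}\,I\big(A_s;B_t\mid C_{st}\cup B_t^{\{0\}}\big)\\&=b(n+1)-b(1).\end{aligned}$$

**Step 3: $b$ is concave.** The individual terms of $b$ need not be concave, but their weighted sum is. Put $u_{st}(V):=h(B_t^V\mid A_s\cup B_{t-1})$. Then
$$I(A_s;B_t^V\mid C_{st})=u_{s-1,t}(V)-u_{st}(V).$$
Summation by parts in $s$ gives
$$b(|V|)=(n-1)\sum_{s,t\in\mathbb Z}n^{s-t}\,u_{st}(V).$$
The series converges absolutely. Only finitely many $t$ contribute, $u_{st}$ vanishes for large $s$, and it stays bounded as $s\to-\infty$ while $n\ge2$.

Each $u_{st}$ is submodular in $V$, because $V\mapsto B_t^V$ preserves unions and intersections. It depends only on $|V|$, by symmetry. Hence it is concave in $|V|$, and so is $b$.

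**Step 4: conclusion.** Concavity on $\{1,\dots,n+1\}$ gives $b(n)-b(1)\ge\frac{n-1}{n}\,[b(n+1)-b(1)]$. Together with Step 2, this is (3). ∎

*Proof of Theorem 1.* Let $\alpha(z)$ be the number of zero coordinates of $z$. For $0\le m\le M$ put
$$\beta^m(z):=\#\{k\le m:z_k\ne0\}+\#\{k>m:z_k=0\}.$$
Lemma 8, applied to coordinate $m$, gives $J(\alpha,\beta^m)\le J(\alpha,\beta^{m-1})$. Since $\beta^0=\alpha$, we obtain $J(\alpha,\beta^M)\le J(\alpha,\alpha)$.

In $J(\alpha,\alpha)$ the terms with $s\ne t$ vanish, because one of the two sets lies in the conditioning set. The diagonal terms are $h(Z_s\mid Z_{s-1})$, and they sum to $h(G)$.

In $J(\alpha,\beta^M)$ all terms are nonnegative. Keep only those with $t=0$ and $s>c$. We have $\{\beta^M\le0\}=\{\mathbf 0\}$ and $\{\beta^M<0\}=\emptyset$, so
$$h(G)\ge\sum_{s=c+1}^{M}n^s\big[h(\{\mathbf 0\}\mid Z_{s-1})-h(\{\mathbf 0\}\mid Z_s)\big]\ge n^{c+1}\,h(\{\mathbf 0\}\mid Z_c).$$
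The last step holds because the brackets are nonnegative and telescope, with $Z_M=G$. ∎

### B.2 From the Inequality to Generalization

**The pooled grid.** Fix $T$ with $|T|>c$. The split and a uniform $y\in U_T$ can be generated as follows, independently across attributes.

- For $m\notin T$, draw $E_m$ and then a uniform $y_m\in E_m$.
- For $m\in T$, draw a uniform sequence of distinct values $v_{m,0},\dots,v_{m,n}$. Set $y_m:=v_{m,0}$ and $E_m:=\{v_{m,1},\dots,v_{m,n}\}$.

For $i\in G:=\{0,\dots,n\}^T$, let $z(i)$ have coordinates $v_{m,i_m}$ on $T$ and $y_m$ elsewhere. The map $z$ is injective, $z(\mathbf 0)=y$, and $z(Z_c)\subseteq S$. The set $z(Z_c)$ is determined by the split and $y$. The law of $z$ is invariant under permuting the symbols in any one coordinate.

Consequently, if $h_0$ is a polymatroid on $Y$ that does not depend on the split, then $h(B):=\mathbb E\,h_0(z(B))$ satisfies the hypotheses of Theorem 1. This gives
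$$\mathbb E\,h_0\big(\{y\}\mid z(Z_c)\big)\le n^{-(c+1)}\,\mathbb E\,h_0(z(G)). \tag{4}$$

*Proof of Theorem 2.* Put $\varepsilon:=K/n^{c+1}$ and fix $T$.

**Step 1: any prior.** Draw $\theta$ from a prior $\pi$ on $\Theta$, and draw conditionally independent images $(x_z)_{z\in Y}$. Let $h_0(B)$ be the Shannon mutual information between $\theta$ and $x_B:=(x_z)_{z\in B}$. It is monotone. It is submodular because
$$h_0(B)=H(x_B)-\sum_{z\in B}H(x_z\mid\theta).$$
The images on $z(G)$ depend on $\theta$ only through its restriction to that subgrid, so $h_0(z(G))\le K$.

Let $\hat P(\cdot\mid y)$ be the posterior predictive distribution of $x_y$ given the images on $z(Z_c)$. Its KL error, averaged over $\theta$ and the images, is
$$H(x_y\mid x_{z(Z_c)})-H(x_y\mid\theta)=h_0\big(\{y\}\mid z(Z_c)\big).$$
By (4), its risk averaged over $\pi$ is at most $\varepsilon$.

**Step 2: every true model.** A learner is a finite table of distributions on $X$, indexed by the split, the training images and $y$. Fix $0<\lambda<1$. The learners whose probabilities are all at least $\lambda/|X|$ form a compact convex set. On this set the risk under each $\theta$ is continuous and convex.

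Mixing the predictor of Step 1 with the uniform distribution at rate $\lambda$ places it in this set, and adds at most $-\ln(1-\lambda)$ to its risk. By the minimax theorem, a single learner has risk at most $\varepsilon-\ln(1-\lambda)$ under every $\theta$. Let $\lambda\to0$ along a convergent subsequence of these learners. Lower semicontinuity of KL gives a learner with risk at most $\varepsilon$ under every $\theta$. For each $y\in U$, use the learner built for $T(y)$.

**Step 3: recognition.** Give $y$ the uniform distribution on $U$ under both $P_\theta$ and $\hat P$. The expected KL divergence between the two joint laws of $(y,x)$ is at most $\varepsilon$. By the chain rule for KL, the same bound holds for the conditional laws of $y$ given $x$. The true conditional law is a point mass, so $\mathbb E[-\ln\hat P(y\mid x)]\le\varepsilon$. Finally,
$$\mathbb P[\hat y\ne y]=\mathbb E\big[1-\hat P(y\mid x)\big]\le\mathbb E\big[-\ln\hat P(y\mid x)\big].\qquad∎$$

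*Proof of Corollary 4.* We use two results of Anonymous (2026).

- Its Theorem 1 concerns sets that are closed under replacing coordinates by those of a fixed configuration. On such a set, zero square defect on all cells implies that $\varphi$ agrees with an additive map $a(y)=\sum_m a_m(y_m)$.
- Its Lemma 9 states that $\Lambda$ reproduces additive maps and reads only configurations with at most one hard value.

The set $S$ has the closure property for any all-easy configuration. Hence $\varphi=a$ on $S$, and $\Lambda\varphi(y)=a(y)$ because $c\ge1$.

Let $\mathcal V$ be the space of real functions spanned by the coordinates of $\psi$ and all additive functions. Put $h_0(B):=\dim\mathcal V|_B$. This is a polymatroid, and $h_0(z(G))\le D+Mn+1$. The value $h_0(\{y\}\mid z(Z_c))$ is $0$ or $1$. By (4), it is $0$ with the stated probability.

In that event, every function in $\mathcal V$ that vanishes on $S$ also vanishes at $y$. Apply this to the coordinates of $\varphi-a$. ∎

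### B.3 The Lower Bound

*Proof of Proposition 3.* Take $Y_m=\{0,\dots,n\}$, so that each attribute has one hard value. The all-hard configuration $y$ is then uniform on $Y$. The training set consists of the points that agree with $y$ in at most $c$ coordinates.

**Step 1: an intersecting family.** Put $\tau:=c+1$, $r:=\lfloor(\tau+1)/(n-1)\rfloor$ and $\ell:=\tau+2r\le5\tau$. Let $F\subseteq\{0,\dots,n\}^\ell$ consist of the words with at least $\tau+r$ zeros. Any two of them agree in at least $\tau$ coordinates. The density $\rho$ of $F$ satisfies
$$\rho\ge\binom\ell r\frac{n^r}{(n+1)^\ell}=n^{-\tau}\,\mathbb P\big[\mathrm{Bin}(\ell,\tfrac1{n+1})=r\big].$$
Our choice of $r$ gives $r\le(\ell+1)/(n+1)<r+1$, so $r$ is a mode of this binomial. By Chebyshev's inequality, mass at least $3/4$ lies within $\sqrt\ell$ of its mean. That interval contains at most $3\sqrt\ell$ integers. The mode therefore has probability at least $1/(4\sqrt\ell)$, and
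$$\rho\ge\rho_0:=\frac{n^{-\tau}}{9\sqrt\tau}.$$

**Step 2: the models.** Take $M=D\ell$ and divide each configuration $z$ into blocks $z^1,\dots,z^D$ of length $\ell$. For $\theta\in\{0,1\}^D$, let the image of $z$ be the bit
$$f_\theta(z):=\sum_{j=1}^D\theta_j\,\mathbf 1[z^j\in F]\pmod 2.$$
Draw $\theta$ uniformly. If $y^j\in F$, then no training point has $z^j\in F$, so the data do not involve $\theta_j$. The bit $f_\theta(y)$ is then uniform given the data, and every prediction has expected KL error at least $\ln2$.

The event that some $y^j$ lies in $F$ has probability at least $1-e^{-D\rho_0}\ge D\rho_0/2$, since $D\rho_0\le1$. The average risk is thus at least $D\rho_0\ln2/2$, which is the stated bound.

**Step 3: one easy value.** For $n=1$, use the same construction with $D=1$ and let $r\to\infty$. Then $\rho\to1/2$, so the average risk is eventually above $1/3$. ∎

### B.4 Analysis of the Signed Weights

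**Lemma 9** (*Euler weights*). Let $\gamma:=1/n$ and $p(i):=\sum_{r=0}^c(-1)^rw_r\binom ir$. Then $p(0)=w_0=1-\gamma^{c+1}$ and $\sum_{i\ge0}\gamma^ip(i)^2=w_0$.

*Proof.* The value of $p(0)$ is immediate. Define the rescaled Meixner polynomials $m_s$ by
$$\Phi_i(x):=\frac1{1-\gamma x}\Big(\frac{1-x}{1-\gamma x}\Big)^i=\sum_{s\ge0}m_s(i)\,x^s .$$
For complex $x,x'$ near zero, summing a uniformly convergent geometric series gives
$$\sum_{i\ge0}\gamma^i\Phi_i(x)\Phi_i(x')=\frac1{(1-\gamma x)(1-\gamma x')-\gamma(1-x)(1-x')}=\frac1{(1-\gamma)(1-\gamma xx')}.$$
Comparing coefficients, $\sum_i\gamma^im_s(i)m_{s'}(i)$ equals $\gamma^s/(1-\gamma)$ if $s=s'$, and zero otherwise.

Since $\frac{1-x}{1-\gamma x}=1-\frac{(1-\gamma)x}{1-\gamma x}$, we also have
$$(1-\gamma)\,\Phi_i(x)=\sum_r(-1)^r\binom ir\,x^r\Big(\frac{1-\gamma}{1-\gamma x}\Big)^{r+1}.$$
The last factor is the generating function of the number of failures before success number $r+1$, in trials with success probability $1-\gamma$. The probability of at most $c-r$ such failures is $w_r$. Summing the coefficients of $x^0,\dots,x^c$ therefore gives $p(i)=(1-\gamma)\sum_{s\le c}m_s(i)$. By orthogonality,
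$$\sum_i\gamma^ip(i)^2=(1-\gamma)\sum_{s\le c}\gamma^s=w_0.\qquad∎$$

*Proof of Theorem 5.* Let $g=\sum_Ag_A$ be the orthogonal ANOVA decomposition under $\mu$. The component $g_A$ depends only on the coordinates in $A$ and has mean zero in each of them. In particular $g_\emptyset=\mu g$. Put $\eta:=\bigotimes_m\eta_m$.

The product measure indexed by $R$ in (1) integrates $g_A$ to $(-1)^{|R|}\eta g_A$ if $R\subseteq A$, and to zero otherwise. Hence
$$\omega g-\mu g=\sum_{A\ne\emptyset}\frac{p(|A|)}{w_0}\,\eta g_A. \tag{5}$$

For mean-zero functions $u,u'$ on $Y_m$, sampling without replacement gives
$$\mathbb E[\eta_mu]=0,\qquad\mathbb E[(\eta_mu)(\eta_mu')]=\frac{|Y_m|-n}{n(|Y_m|-1)}\;\mu_m(uu').$$
The factor on the right is at most $\gamma$. Expand each $g_A$ in a product orthonormal basis and use independence across attributes. It follows that the terms of (5) have mean zero, are mutually orthogonal, and satisfy $\mathbb E\|\eta g_A\|^2\le\gamma^{|A|}\,\mathbb E_\mu\|g_A\|^2$.

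By Lemma 9, for every $i\ge1$,
$$\frac{\gamma^ip(i)^2}{w_0^2}\le\frac{w_0-w_0^2}{w_0^2}=\frac1{n^{c+1}-1}.$$
Summing over $A\ne\emptyset$ completes the proof. ∎

### B.5 Training and the Necessity of Signed Weights

*Proof of Theorem 6.* Fix $g(x,y)$ with $\|g\|\le1$, and put $\bar g(y):=\mathbb E[g(x,y)\mid y]$. Given the split, the average used in the split run has mean $\omega\bar g$ and total variance at most $\|\omega\|_1^2/N$. By Theorem 5, its mean squared distance from $\mu\bar g$ is at most
$$\Delta:=\frac1{n^{c+1}-1}+\frac{(2M+1)^{2c}}N .$$

Include the split, the $N$ examples and the seed in both experiments, although the full run does not use the examples. Given these and the same previous answers, the next answers in the two runs are Gaussians with covariance $\sigma^2I$. Their KL divergence is the squared distance between their means divided by $2\sigma^2$.

The chain rule for $\mathrm{KL}(\text{full}\,\|\,\text{split})$ averages these divergences under the full run. In that run, the function chosen at each step is independent of the split and the examples. Each step therefore contributes at most $\Delta/(2\sigma^2)$. Pinsker's inequality bounds the total variation distance by $\sqrt{L\Delta}/(2\sigma)$. ∎

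*Proof of Proposition 7.* The condition on $k$ implies $k\le c$. Fix a set $R$ of $k$ attributes. Partition $Y$ into $(2n)^k$ parts according to the values on $R$. The indicator of each part has variance at most $(2n)^{-k}$ under $\mu$. By the assumed bound and Cauchy–Schwarz,
$$\mathbb E\sum_{\text{parts }Q}|\omega'(Q)-\mu(Q)|\le\Big(\frac{(2n)^k}{n^{c+1}-1}\Big)^{1/2}\le2^{-k-1}.$$
For every split, the set $\{y:R\subseteq T(y)\}$ is a union of parts and has $\mu$-mass $2^{-k}$. Its expected $\omega'$-mass is therefore at least $2^{-k-1}$.

A point of $S$ belongs to this set for at most a fraction $\binom ck/\binom Mk\le(c/M)^k$ of the choices of $R$. Averaging over $R$ gives $2^{-k-1}\le(c/M)^k\,\mathbb E\|\omega'\|_1$. ∎
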